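# A short proof of the worst-case bounds of the generalized optimized gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main results of Kim and Fessler [8] for smooth convex minimization. These are the cost function and gradient norm bounds of the generalized optimized gradient method (GOGM), and the $O(1/N^{1.5})$ gradient bounds of its instance OGM-OG and of Nesterov's fast gradient method (FGM). All of them follow, with equal or smaller constants, from one lemma whose proof occupies two displays. The proof is the classical analysis of FGM with both comparison points translated by the current gradient. It uses only convexity and the quadratic upper bound. It needs no semidefinite certificate, no interpolation inequality, and no separate analysis of the first or last iteration.

## 1 Introduction

Nesterov's fast gradient method (FGM) [11, 13] reduces a smooth convex cost function at the rate $O(1/N^2)$. The optimized gradient method (OGM), found numerically by Drori and Teboulle [4] and analytically by Kim and Fessler [7], halves the constant. In [8], Kim and Fessler embedded OGM in a family called GOGM and bounded its cost function and its smallest gradient norm. They selected a member, OGM-OG, satisfying

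$$
\min_{0\le k\le N}\|\nabla f(x_k)\|\le\frac{\sqrt6\,LR}{N\sqrt{N+1}},
$$

and showed that FGM has the same rate with a larger constant. Their proofs verify four dual feasible points of relaxed performance estimation problems (PEP).

Shorter analyses by potential functions have since appeared, both for the cost function of OGM [1, 6, 14] and for the gradient norm of FGM [2]. Like the PEP proofs, they start from the interpolation inequality for smooth convex functions, which the classical analysis of FGM does not need.

This paper shows that the classical analysis suffices after one change. That analysis evaluates the tangent plane at $x_k$ at two points, the previous gradient step $y_k$ and a minimizer $x_*$. We evaluate it at

$$
y_k+\tfrac1L\nabla f(x_k)\qquad\text{and}\qquad x_*+\tfrac1L\nabla f(x_k).
$$

This doubles one coefficient in the resulting inequality, and the doubling accounts for all the bounds above. We also replace the long summation for OGM-OG in [8] by an exchange of two sums. No result from the literature is assumed.

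Sec. 2 defines the problem and the methods, and Sec. 3 reviews earlier proofs. Sec. 4 proves the main lemma and the cost function bounds. Sec. 5 derives the gradient bounds. Secs. 6 and 7 contain a discussion and the conclusion.

## 2 Smooth convex problem and first-order methods

### 2.1 Smooth convex problem

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x_*$ with $\|x_0-x_*\|\le R$. We fix $N\ge1$. We use only the two basic bounds

$$
0\le f(u)-f(x)-\langle\nabla f(x),u-x\rangle\le\tfrac L2\|u-x\|^2. \tag{2.1}
$$

The first is convexity. The second holds because the middle expression equals $\int_0^1\langle\nabla f(x+r(u-x))-\nabla f(x),u-x\rangle\,dr$.

### 2.2 First-order methods

Every method considered here belongs to the following class of weighted gradient methods (WGM). This parameterization also appears in [2, 6, 9].

> **Algorithm Class WGM**
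>
> Input: $y_0=z_0=x_0$ and weights $a_0,\dots,a_N>0$. Set $A_k=\sum_{l=0}^ka_l$ and $A_{-1}=0$.
>
> For $k=0,\dots,N$:
>
> $$x_k=\frac{A_{k-1}y_k+a_kz_k}{A_k},\qquad y_{k+1}=x_k-\frac1L\nabla f(x_k),\qquad z_{k+1}=z_k-\frac{a_k}{L}\nabla f(x_k).$$

Call a positive sequence $(t_k)$ *admissible* if $t_0=1$ and $t_k^2\le T_k:=\sum_{l=0}^kt_l$ for all $k$. Nesterov's sequence is given by $s_0=1$ and $s_k=\frac12\big(1+\sqrt{1+4s_{k-1}^2}\big)$. It obeys $s_k^2=s_{k-1}^2+s_k$ and $s_k\ge s_{k-1}+\frac12$, so

$$
s_k^2=\sum_{l=0}^ks_l,\qquad s_k\ge\frac{k+2}{2}. \tag{2.2}
$$

The methods of [8] correspond to the following weights.

- **FGM:** $a_k=s_k$.
- **GOGM′:** $a_k=2t_k$, where $t_0,\dots,t_N$ is admissible.
- **GOGM:** $a_k=2t_k$ for $k<N$, where $t_0,\dots,t_{N-1}$ is admissible, and $a_N=\theta_N>0$ with $\theta_N^2\le\Omega_N:=2T_{N-1}+\theta_N$. (For $k<N$, [8] writes $\theta_k,\Omega_k$ for $t_k,T_k$.)

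Substituting these weights gives the algorithms called FGM2, GOGM2′ and GOGM2 in [8]. Appendix A checks that the momentum forms FGM1, GOGM1′ and GOGM1 generate the same iterates.

## 3 Review of the worst-case analysis of FGM and OGM

The analyses in [1, 2, 6, 8, 14] are built on the interpolation inequality [12, Thm. 2.1.5],

$$
\tfrac1{2L}\|\nabla f(u)-\nabla f(x)\|^2\le f(u)-f(x)-\langle\nabla f(x),u-x\rangle. \tag{3.1}
$$

It is usually proved by subtracting a linear function from $f$ and minimizing a quadratic upper bound on the difference. Weighted copies of (3.1) are then added and rearranged.

The simplest versions we know do this one iteration at a time. D'Aspremont, Scieur and Taylor [1, Sec. 4.3.1] show that a potential decreases along OGM, and use a second weighted sum for the final iterate. Park, Park and Ryu [14] give a Lyapunov analysis that allows more general parameters. Grimmer, Shu and Wang [6, Lemmas 2 and 3], following Drori and Taylor [3], give an induction with an initial, a generic and a final step. For FGM, Diakonikolas and Wang [2, Lemma 2.2 and Thm. 2.3] keep a weighted sum of squared gradients in the potential, and obtain the gradient rate of [8] with a larger constant.

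The quantity that telescopes below is the potential of [1, 6, 14], and Lemma 1 could also be extracted from these computations by keeping their discarded terms. Our contribution is its shorter derivation, directly from (2.1). The translated points are those implicit in the usual proof of (3.1). They take their simple form when the upper bound is written about its vertex, as Florea and Nesterov do in [5, Sec. 2.5].

## 4 Cost function analysis of GOGM

In the lemmas and in the proofs of Secs. 4 and 5, we replace $f$ by $\frac1L(f(x_*+\cdot)-f(x_*))$, which only translates the iterates. Thus

$$
L=1,\qquad x_*=0,\qquad f(x_*)=0.
$$

The theorems are stated without this normalization.

### 4.1 One inequality for all weights

Write $g_k=\nabla f(x_k)$ and $v_k=f(x_k)-\frac12\|g_k\|^2$. The upper bound in (2.1), based at $x_k$ and at $x_*$ respectively, says that for every $w\in\mathbb R^d$,

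$$
f(y_{k+1}+w)\le v_k+\tfrac12\|w\|^2,\qquad f(w)\le\tfrac12\|w\|^2. \tag{4.1}
$$

In particular, $0\le f(y_{k+1})\le v_k$.

**Lemma 1.** *For any positive weights and any $0\le n\le N$, the WGM iterates satisfy*

$$
2A_nv_n+\sum_{k=0}^n(2A_k-a_k^2)\|g_k\|^2\le R^2. \tag{4.2}
$$

*Proof.* Use (4.1) with $w=g_k$, and then convexity at $x_k$ together with $A_{k-1}y_k-A_kx_k=-a_kz_k$:

$$
\begin{aligned}
A_{k-1}v_{k-1}+\tfrac12A_k\|g_k\|^2
&\ge A_{k-1}f(y_k+g_k)+a_kf(g_k)\\
&\ge A_kf(x_k)+\langle g_k,\,A_kg_k-a_kz_k\rangle.
\end{aligned}
$$

For $k=0$, the terms with the factor $A_{-1}=0$ are absent. Rearranging and using $z_{k+1}=z_k-a_kg_k$ gives

$$
2A_kv_k-2A_{k-1}v_{k-1}+2A_k\|g_k\|^2\le2a_k\langle g_k,z_k\rangle=\|z_k\|^2-\|z_{k+1}\|^2+a_k^2\|g_k\|^2.
$$

Sum over $k=0,\dots,n$ and use $\|z_0\|\le R$. ∎

### 4.2 Worst-case bounds for the cost function

For GOGM′ with $n\le N$, and for GOGM with $n<N$, we have $a_k=2t_k$ and $A_k=2T_k$ for $k\le n$. Lemma 1 therefore gives

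$$
T_nf(y_{n+1})+\sum_{k=0}^n(T_k-t_k^2)\|g_k\|^2\le\frac{R^2}{4}. \tag{4.3}
$$

Every term on the left is nonnegative. The first term controls the cost function, and the sum controls the gradient.

**Theorem 1.** *The iterates of GOGM′ for $0\le n\le N$, and those of GOGM for $0\le n<N$, satisfy*

$$
f(y_{n+1})-f(x_*)\le\frac{LR^2}{4T_n}.
$$

*The final iterate of GOGM satisfies*

$$
f(x_N)-f(x_*)\le\frac{LR^2}{2\Omega_N}.
$$

*Proof.* The first bound follows from (4.3). For the second, take $n=N$ in (4.2) and drop the nonnegative terms with $k<N$. Since $A_N=\Omega_N$, what remains is $2\Omega_Nf(x_N)+(\Omega_N-\theta_N^2)\|g_N\|^2\le R^2$, and $\theta_N^2\le\Omega_N$. ∎

## 5 Gradient norm analysis of FGM and GOGM

The gradient bounds in [8] also cover the points $y_k$, because a gradient step does not increase the gradient norm [10]. This fact too follows by translating a point by its gradient.

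**Lemma 2.** *For $0\le k\le N$, we have $\|\nabla f(y_{k+1})\|\le\|g_k\|$.*

*Proof.* Put $h=\nabla f(y_{k+1})$. Convexity at $x_k$, convexity at $y_{k+1}$, and (4.1) give

$$
f(x_k)-\|g_k\|^2+\|h\|^2\le f(y_{k+1})+\|h\|^2\le f(y_{k+1}+h)\le f(x_k)-\tfrac12\|g_k\|^2+\tfrac12\|h\|^2.
$$

Comparing the two ends proves the claim. ∎

Lemma 2 supplies the first inequality in each of (5.1), (5.2) and (5.5) below.

### 5.1 A worst-case bound for the gradient norm of FGM

**Theorem 2.** *The iterates of FGM satisfy*

$$
\min_{0\le k\le N+1}\|\nabla f(y_k)\|\le\min_{0\le k\le N}\|\nabla f(x_k)\|\le\frac{LR}{\sqrt{\sum_{k=0}^Ns_k^2}}\le\frac{2\sqrt3\,LR}{\sqrt{(N+1)(N^2+6N+12)}}. \tag{5.1}
$$

*Proof.* Here $2A_k-a_k^2=s_k^2$, so Lemma 1 and $v_N\ge0$ give $\sum_{k=0}^Ns_k^2\|g_k\|^2\le R^2$. By (2.2),

$$
\sum_{k=0}^Ns_k^2\ge\sum_{k=0}^N\frac{(k+2)^2}{4}=\frac{(N+1)(N^2+\frac{13}{2}N+12)}{12},
$$

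which implies the last inequality. ∎

### 5.2 A worst-case bound for the gradient norm of GOGM

**Theorem 3.** *Let $S_n=\sum_{k=0}^n(T_k-t_k^2)$. The iterates of GOGM′ for $0\le n\le N$, and those of GOGM for $0\le n<N$, satisfy*

$$
\min_{0\le k\le n+1}\|\nabla f(y_k)\|\le\min_{0\le k\le n}\|\nabla f(x_k)\|\le\frac{LR}{2\sqrt{S_n}}, \tag{5.2}
$$

*where the last expression is read as $+\infty$ if $S_n=0$.*

*Proof.* The left side of (4.3) is at least $S_n\min_{k\le n}\|g_k\|^2$. ∎

### 5.3 Worst-case bounds for OGM-OG

OGM-OG is GOGM′ with the parameters

$$
t_k=\begin{cases}s_k,&0\le k<m,\\[2pt] \frac{N+1-k}{2},&m\le k\le N,\end{cases}
\qquad m=\max\{1,\lfloor N/2\rfloor\}. \tag{5.3}
$$

The maximum matters only for $N=1$, where $(t_0,t_1)=(1,\frac12)$, as in [8]. The next theorem slightly strengthens the result of [8], whose gradient bound has denominator $N\sqrt{N+1}$.

**Theorem 4.** *The sequence (5.3) is admissible, and the iterates of OGM-OG satisfy*

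$$
f(y_{N+1})-f(x_*)\le\frac{2LR^2}{(N+2)^2}, \tag{5.4}
$$

$$
\min_{0\le k\le N+1}\|\nabla f(y_k)\|\le\min_{0\le k\le N}\|\nabla f(x_k)\|\le\frac{\sqrt6\,LR}{(N+1)^{3/2}}. \tag{5.5}
$$

*Proof.* Put $p=N+1-m$. Both $p$ and $m+1$ are at least $\frac{N+1}{2}$, and $p\le m+2$. By (2.2), $T_k=t_k^2$ for $k<m$, and $T_{m-1}\ge\frac{(m+1)^2}{4}$.

For $k\ge m$ we have $\frac12\le t_k\le\frac{m+2}{2}$, so $t_k^2-t_k\le(t_k-\frac12)^2\le T_{m-1}\le T_{k-1}$. This proves admissibility.

Theorem 1 gives (5.4), because

$$
T_N=T_{m-1}+\frac{p(p+1)}4\ge\frac{(m+1)^2+p^2}{4}\ge\frac{(N+2)^2}{8}.
$$

Finally, each $t_k$ with $k\ge m$ occurs in exactly $N+1-k=2t_k$ of the sums $T_m,\dots,T_N$. Hence

$$
S_N=pT_{m-1}+\sum_{k=m}^N(2t_k^2-t_k^2)=pT_{m-1}+\sum_{j=1}^p\frac{j^2}{4}\ge\frac{p(m+1)^2}{4}+\frac{p^3}{12}\ge\frac{(N+1)^3}{24},
$$

and Theorem 3 gives (5.5). ∎

## 6 Discussion

### 6.1 Comparison of the proofs

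Table 1 lists what each proof requires. In ours, the interpolation inequality and its derivation drop out. No inner product between gradients at different iterates is ever formed, so none has to be cancelled.

| Proof | Bounds obtained | Uses (3.1) | Separate verifications |
|---|---|---|---|
| [8] | GOGM cost and gradient; FGM gradient | Yes | four semidefinite certificates |
| [1, Sec. 4.3.1] | OGM cost | Yes | generic and final steps |
| [6, Sec. 2.2] | OGM cost | Yes | initial, generic and final steps |
| [2, Sec. 2.2.1] | FGM cost and gradient, larger constants | Yes | initial estimate and generic step |
| This paper | GOGM cost and gradient; FGM gradient | No | one step |

*Table 1: Ingredients of the worst-case analyses.*

### 6.2 The role of the translation

Suppose the proof of Lemma 1 is run with an arbitrary translation $w$ in place of $g_k$. The classical choice $w=0$ gives (4.2) with coefficients $A_k-a_k^2$, which vanish for FGM. A general $w$ adds $A_k(2\langle g_k,w\rangle-\|w\|^2)$ to the left side of the one-step inequality. This gain is largest at $w=g_k$, where it equals $A_k\|g_k\|^2$.

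FGM leaves the gain unused, which yields its gradient bound. OGM spends it on doubled weights, which halves its cost function bound. OGM-OG spends it during the first half of the iterations and saves it during the second.

### 6.3 The choice of parameters in OGM-OG

The exchange of sums used in Theorem 4 applies to any parameter sequence:

$$
S_N=\sum_{k=0}^Nt_k(N+1-k-t_k).
$$

The $k$th term increases with $t_k$ up to $\frac{N+1-k}{2}$ and decreases afterwards. On the other hand, admissibility reads $t_k^2-t_k\le T_{k-1}$, which forces $t_k\le s_k$ by induction. These two limits are the two branches of (5.3), which were found numerically in [8].

## 7 Conclusion

Translating the two comparison points in the classical analysis of FGM gives inequality (4.2) for arbitrary positive weights. The cost function bounds of GOGM, and the gradient bounds of FGM, GOGM and OGM-OG, follow by substituting the weights. As in [8], the gradient bounds concern the best iterate. The argument does not give an $O(1/N^{1.5})$ bound for the final gradient of OGM-OG.

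## Appendix A. Equivalence with the momentum forms

The WGM updates give $a_kz_k=A_kx_k-A_{k-1}y_k$ and $z_{k+1}=z_k+a_k(y_{k+1}-x_k)$. Therefore

$$
a_k(z_{k+1}-y_{k+1})=A_{k-1}(y_{k+1}-y_k)+(a_k^2-A_k)(y_{k+1}-x_k).
$$

Since $x_{k+1}-y_{k+1}=\frac{a_{k+1}}{A_{k+1}}(z_{k+1}-y_{k+1})$ for $k<N$, we obtain

$$
x_{k+1}=y_{k+1}+\frac{a_{k+1}}{A_{k+1}}\left[\frac{A_{k-1}}{a_k}(y_{k+1}-y_k)+\frac{a_k^2-A_k}{a_k}(y_{k+1}-x_k)\right].
$$

For FGM, the three fractions are $\frac1{s_{k+1}}$, $s_k-1$ and $0$, which is FGM1. For GOGM′, they are $\frac{t_{k+1}}{T_{k+1}}$, $\frac{T_k-t_k}{t_k}$ and $\frac{2t_k^2-T_k}{t_k}$, which is GOGM1′. For GOGM, the only change is that the first fraction equals $\frac{\theta_N}{\Omega_N}$ when $k=N-1$, which is GOGM1.
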